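# MAXQ Hierarchies Nearly Attain the Best Worst-Case Trade-off Between Memory and Goal-Reaching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a compact subtask hierarchy always exists, and whether any other representation could do better. We answer both questions for the task of reaching any requested state in a communicating Markov decision problem with $n$ states and action costs of at least 1. For every $k$, there is a $k$-level MAXQ hierarchy with $kn^{1+1/k}$ table entries whose expected cost is within a factor $\sum_{i<k}(\kappa+1)^i$ of optimal, where $\kappa$ bounds the relative cost of undoing an action. When the diameter is at most $D$, with $D>2$, a hierarchy of three times that size reaches every goal at expected cost at most $\frac{D}{D-2}\cdot D(D-1)^{k-1}$. Conversely, for fixed $k\ge2$ and $D,\kappa\ge2$, on problems with polynomially many actions, no representation of any kind with $o(n^{1+1/(k-1)}\log n)$ bits can guarantee cost $D(D-1)^{k-1}$ or a factor $(\kappa-1)^{k-1}$. Finally, given a simulator and a bound on the diameter, a hierarchy with nearly the first guarantee can be discovered for all $n$ goals with the expected work of $O(kn^{1/k})$ single-goal runs of sampled value iteration.

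## 1 Introduction

A central argument for hierarchical reinforcement learning is that shared subtasks let an agent do many things while storing little. The MAXQ method (Dietterich, 1998) makes this concrete. Each subtask is solved without regard to its caller, so one navigation routine can serve several parents. The tables become smaller, and some optimality is given up. But the hierarchy is supplied by a programmer, for a domain chosen because it has one. This leaves three questions open: (a) does every environment have a compact hierarchy with a bounded loss, (b) could some entirely different representation achieve a smaller loss with the same memory, and (c) can the hierarchy be found without first solving the flat problem?

Three lines of research bear on these questions. The first proves benefits of hierarchy in environments assumed to have suitable structure, such as repeated regions or identifiable exits (Wen, Precup, Ibrahimi, Barreto, Van Roy, & Singh, 2020; Chua, Lei, & Lee, 2021).

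The second builds hierarchies from landmarks. It begins with Kaelbling's (1993) HDG method. The closest work to ours is the airport hierarchy of Moore, Baird, and Kaelbling (1999), in which each goal stores a policy for nearby states and relies on more senior landmarks elsewhere. Our hierarchies have essentially this form. To our knowledge, no worst-case guarantee on both size and cost has been proved for such hierarchies in general stochastic environments.

The third line concerns deterministic networks. In undirected graphs, Awerbuch, Bar-Noy, Linial, and Peleg (1990) used $k$ levels of landmarks to route within a factor $2^k-1$ of optimal, with about $n^{1+1/k}$ memory. We borrow their choice of landmark densities and region sizes. Spanners and later routing schemes achieve a factor $O(k)$ with similar memory (Althöfer, Das, Dobkin, Joseph, & Soares, 1993; Thorup & Zwick, 2001). These arguments depend on a traveler staying on the route it has chosen. Under noise, the agent can be thrown into states for which it has stored nothing.

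In this paper, we answer the three questions for reaching single goal states in communicating Markov decision problems (MDPs). A $k$-level hierarchy with $O(kn^{1+1/k})$ entries always exists, and its loss depends only on $k$ and on the cost of undoing an action. The loss is exponential in $k$, and we prove that this is unavoidable in general. Among MDPs of diameter at most $D$, with $D>2$ and polynomially many actions, the best cost that *any* representation of this size can guarantee for large $n$ lies between

$$D(D-1)^{k-1}\qquad\text{and}\qquad \frac{D}{D-2}\cdot D(D-1)^{k-1},$$

and a MAXQ hierarchy achieves the upper value. The lower bound covers neural networks, and also compressed models with unlimited planning time. In a deterministic MDP, by contrast, two shortest-path trees give cost $2D$ with $O(n)$ entries.

Section 2 defines the hierarchies, and Section 3 proves that good ones exist. Section 4 gives the lower bound. Section 5 shows how to discover a hierarchy from a simulator, and Section 6 removes the need for a call stack.

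## 2 Landmark Hierarchies

Consider a taxi in a city of $n$ squares, any of which may be requested as a destination. A flat policy has $n(n-1)$ entries. Instead, choose about $\sqrt n$ landmarks and store a complete policy for each. For every destination $g$, store a policy only on the squares closest to $g$, taking just enough of them to include a landmark $w$. To reach $g$, drive to $w$ and then follow the local policy. If the taxi skids out of the local region, drive to $w$ again.

This uses about $n^{3/2}$ entries, and the landmark policies can be compressed in turn by the same method. The difficulty is that $w$ lies at the very edge of the region. Almost every attempt may fail, and we must account for all of the return trips.

Formally, an MDP has a set $S$ of $n\ge2$ states, $A$ actions, transition probabilities $P(y|x,a)$, and costs $c(x,a)\ge1$. Costs are negated rewards and are not discounted. Any positive costs can be scaled to be at least 1. Let $d(s,g)$ be the least expected cost of reaching $g$ from $s$. Throughout, the MDP is *communicating*, meaning that $d$ is finite. The function $d$ obeys the triangle inequality and, for $x\neq g$, the Bellman equation

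$$d(x,g)=\min_a\Big[c(x,a)+\sum_yP(y|x,a)\,d(y,g)\Big].\tag{1}$$

The *diameter* is $\max_{s,g}d(s,g)$, and $D$ will denote an upper bound on it. The *undo ratio* is

$$\max_{x,a}\ \frac{\sum_yP(y|x,a)\,d(y,x)}{c(x,a)},\tag{2}$$

and $\kappa$ will denote an upper bound on it.

The undo ratio never exceeds the diameter, and it is often much smaller. Suppose each action of the taxi costs 1 and moves it at most one square along two-way streets, and that an intended move succeeds with probability at least $1-\eta>1/2$. Then the taxi can approach any square at an expected rate of at least $1-2\eta$, so $\kappa=1/(1-2\eta)$ is valid on every street map.

A policy has *stretch* $\sigma$ if it reaches $g$ from $s$ at expected cost at most $\sigma d(s,g)$, for all $s$ and $g$. We use the same term for a subtask with one fixed goal.

A *$k$-level landmark hierarchy* is a MAXQ graph built on sets $\Lambda_1,\dots,\Lambda_k\subseteq S$, with $\Lambda_k=S$. We put $\Lambda_0=\emptyset$. For each level $i$ and each $g\in\Lambda_i$, there is a nonempty *region* $B=B_i(g)\subseteq S\setminus\{g\}$, and there are two Max nodes.

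* $\mathsf{Near}_i(g)$ executes primitive actions and terminates on leaving $B$. Its goal state is $g$. Its other terminal states carry a penalty $\tau=\tau_i(g)$. As in MAXQ, the penalty shapes this node's policy but is not passed to its parent.
* $\mathsf{Go}_i(g)$ terminates only at $g$. One of its children is $\mathsf{Near}_i(g)$. The other, its *relay*, is a node $\mathsf{Go}_j(w)$ with $j<i$ and $w\in B$. The relay may be omitted if $B=S\setminus\{g\}$, in which case we call the region *complete*.

Every child runs until its own termination. A request for $g$ is served by calling $\mathsf{Go}_k(g)$. The *default policy* of a $\mathsf{Go}$ node calls $\mathsf{Near}$ inside $B$ and the relay outside it. A hierarchical policy is *recursively optimal* if each node's policy is optimal for its own subtask, penalty included, given the policies of its descendants.

The *size* of the hierarchy is $\sum_{i,g}|B_i(g)|$. Decisions are needed only inside regions, so a hierarchical policy takes $O(\log(knA))$ bits per unit of size.

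The value function is equally compact. Let $J$ be the expected cost of a $\mathsf{Go}$ node and $J'$ that of its relay. Then

$$J(s)=J'(s)+J(w)\qquad\text{for } s\notin B\cup\{g\}.\tag{3}$$

The completion function of the relay is thus the single number $J(w)$. This is the funnel abstraction of Dietterich (2000). One stored value per region entry represents the value function exactly, and any value can be recovered with $O(k)$ look-ups.

## 3 Representation Theorems

What must a local policy satisfy for the return trips to be affordable? Fix a goal $g$, a region $B$, a penalty $\tau$, and a policy $\pi$ on $B$. A function $u:S\to[0,\tau]$ is an *$\alpha$-certificate* for $\pi$ if

* **(C1)** $u(g)=0$, and $u(x)=\tau$ for $x\notin B\cup\{g\}$;
* **(C2)** $c(x,\pi(x))+\sum_yP(y|x,\pi(x))\,u(y)\le u(x)$ for $x\in B$;
* **(C3)** $u(x)\le\alpha\,d(x,g)$ for all $x$.

We will repeatedly use the standard *drift argument*. Suppose a nonnegative quantity falls, in conditional expectation, by at least the expected cost of each stage of a process. Summing over the stages shows that the expected total cost is at most the initial value of the quantity. Since actions cost at least 1, the number of actions is then finite with probability 1.

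**Lemma 1** *Suppose the policy of $\mathsf{Near}_i(g)$ has an $\alpha$-certificate and the relay has stretch $\sigma$. Then the default policy of $\mathsf{Go}_i(g)$ has stretch $\alpha+(1+\alpha\kappa)\sigma$. If the region is complete, it has stretch $\alpha$.*

**Proof:** Start at $s\ne g$, and call the primitive steps taken by $\mathsf{Near}_i(g)$ *local*. A relay call begins where $u=\tau$ and ends at $w$, so it does not increase $u$. By (C2) and the drift argument, the expected total cost $\ell$ of the local steps satisfies

$$\ell\le u(s)\le\alpha\,d(s,g).\tag{4}$$

Each relay call is followed by a local step, so execution ends at $g$ with probability 1. If the region is complete, there are no relay calls and we are done.

Let $U$ be the sum of $d(y,x)$ over all local steps $x\to y$. Applying (2) at each step gives $\mathbb E\,U\le\kappa\ell$.

Let $x_1,\dots,x_r$ be the states at which the relay is called, and suppose $r\ge1$. The local steps then form $r+1$ runs. The first leads from $s$ to $x_1$ and may be empty. The next $r-1$ lead from $w$ to $x_2,\dots,x_r$, and the last leads from $w$ to $g$. Applying the triangle inequality backward along each run gives

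$$d(x_1,s)+\sum_{j=2}^r d(x_j,w)+d(g,w)\le U.$$

We also have $d(x_1,w)\le d(x_1,s)+d(s,g)+d(g,w)$. Therefore, on every terminating trajectory,

$$\sum_{j=1}^r d(x_j,w)\le d(s,g)+U.\tag{5}$$

This holds trivially when $r=0$. A relay call from $x$ has expected cost at most $\sigma d(x,w)$. Hence the expected total cost is at most $\ell+\sigma\,(d(s,g)+\kappa\ell)$, and (4) completes the argument. **End of Proof.**

Inequality (5) charges the return trips to the local steps that made them necessary. It requires no bound on the probability that an attempt succeeds. Now define

$$\sigma_k(\kappa)=\sum_{i=0}^{k-1}(\kappa+1)^i.$$

**Lemma 2** *If every $\mathsf{Near}$ node of a $k$-level landmark hierarchy has a policy with an $\alpha$-certificate, then these policies, with the default $\mathsf{Go}$ policies, have stretch $\alpha\,\sigma_k(\alpha\kappa)$. So does every recursively optimal policy.*

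**Proof:** The first claim follows from Lemma 1 by induction on the level, because
$$\alpha+(1+\alpha\kappa)\,\alpha\sigma_{i-1}(\alpha\kappa)=\alpha\sigma_i(\alpha\kappa).$$

For the second, let $u^*$ be the optimal cost function of a $\mathsf{Near}$ node, penalty included. Extend it by $0$ at $g$ and by $\tau$ at the other terminal states. By (C1) and (C2), the certified policy terminates, and its expected cost plus penalty is at most $u$. Thus $0\le u^*\le u$. Every optimal policy satisfies (C2) with equality for $u^*$, so $u^*$ is an $\alpha$-certificate for it. At a $\mathsf{Go}$ node, an optimal policy is at least as good as the default policy with the same children. The same induction therefore applies. **End of Proof.**

**Theorem 1** *For every communicating MDP with undo ratio at most $\kappa$ and every $k\ge1$, there is a $k$-level landmark hierarchy of size at most $kn^{1+1/k}$ in which every recursively optimal policy has stretch $\sigma_k(\kappa)$.*

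**Proof:** Put each state in $\Lambda_i$ with probability $n^{i/k-1}$, independently for all states and levels. For $g\in\Lambda_i$, list the other states in increasing order of $d(\cdot,g)$, breaking ties by a fixed rule. If the list contains a member of $\Lambda_{i-1}$, let $w$ be the first one. Let $B$ be the part of the list up to and including $w$, and take $\mathsf{Go}_{i-1}(w)$ as the relay. If the list contains no such member, let $B$ be complete.

Set $\tau=\max_{x\in B}d(x,g)$ and $u(x)=\min\{d(x,g),\tau\}$, and let $\pi$ choose minimizers in (1). Conditions (C1) and (C3) hold with $\alpha=1$. Condition (C2) follows from (1), since $u\le d(\cdot,g)$ with equality on $B$. Lemma 2 gives the stretch.

For $i\ge2$, the length $|B|$ is a truncated geometric variable that is independent of $\Lambda_i$. Its mean is at most $n^{1-(i-1)/k}$, and this bound is trivial for $i=1$. The expected size is therefore at most
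$$\sum_{i=1}^k n^{i/k}\,n^{1-(i-1)/k}=kn^{1+1/k}.$$
Some choice of landmarks does at least this well. **End of Proof.**

For $\kappa=1$, the stretch is $2^k-1$, the value obtained for undirected graphs by Awerbuch et al. (1990).

If we measure performance by the largest expected cost over all pairs, we can obtain a bound whose growth rate in $k$ will turn out to be exact. The idea is to give each subtask a choice between two relays.

**Theorem 2** *For every communicating MDP with diameter at most $D$, where $D>2$, and every $k\ge1$, there is a $k$-level landmark hierarchy of size at most $3kn^{1+1/k}$ with a policy that reaches every goal from every state at expected cost at most*
$$\frac{D}{D-2}\cdot D(D-1)^{k-1}.$$

**Proof:** Begin with the hierarchy of Theorem 1, using minimizers of (1) as local policies and the default $\mathsf{Go}$ policies. Fix a state $\rho$. Add it to every $\Lambda_i$ with $i\ge1$, and give it a complete region at each level. Define $T_1=D$ and $T_i=(D-1)T_{i-1}+2D$. We modify the levels in increasing order so that every $\mathsf{Go}_i(g)$ has expected cost at most $T_i$ from every state.

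A node with a complete region costs at most $D$. Consider any other node, so that $i\ge2$ and $g\ne\rho$. Let $B,\tau,u$ be as in Theorem 1. Its local steps have expected cost at most $\tau$, and it makes no more relay calls than local steps. Its expected cost is thus at most

$$\tau\,(T_{i-1}+1).\tag{6}$$

If $\tau\le D-1$, this is at most $T_i$. Otherwise write $\tau=D-1+\xi$, with $0<\xi\le1$.

In this case, consider the alternative of using the region $B\cup\{\rho\}$ and the relay $\mathsf{Go}_1(\rho)$. At $\rho$, take a minimizer of (1), and let $c\ge1$ be its cost. Put $\lambda=(D+1)/\xi\ge1$, and divide the execution into stages of two kinds.

* A stage that begins in $B$ is one local step. By (C2), $\lambda u$ falls in expectation by at least its cost.
* A stage that begins outside $B\cup\{g\}$ consists of going to $\rho$, if necessary, and taking one step from there. Its expected cost is at most $D+c$. It begins with $u=\tau$, and by (1) it ends with expected value of $u$ at most $D-c$. So $\lambda u$ falls in expectation by at least $\lambda(\xi+c-1)\ge D+c$.

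By the drift argument, the alternative has expected cost at most

$$\tau\,(D+1)/\xi.\tag{7}$$

Choose whichever design has the smaller bound. The smaller of (6) and (7) is at most their average with weights $(D-1)/\tau$ and $\xi/\tau$, which equals
$$(D-1)(T_{i-1}+1)+D+1=T_i.$$

The quantity $T_i+2D/(D-2)$ is multiplied by $D-1$ at each level, and it equals $D^2/(D-2)$ at $i=1$. This gives the cost bound. The nodes for $\rho$ add at most $kn$ to the size, and every other region gains at most one state. **End of Proof.**

## 4 A Lower Bound for All Representations

The exponential growth in these theorems arises because each level retries the level it calls. One might blame the subroutine discipline for this. We now show that, in the worst case, every agent with limited memory pays for the same nested retries.

An *$M$-bit representation* for a class of MDPs consists of an encoder and an executor. The encoder sees the entire MDP and produces a string of $M$ bits. The executor receives this string, a start state, and a goal, and then acts in the MDP. It may remember and learn from everything it observes during the episode. Both may use unlimited time and working space, and they may share random bits that are independent of the MDP. The representation *guarantees cost $T$* if the expected cost is at most $T$ for every MDP in the class and every start and goal. Logarithms in this section are base 2.

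**Theorem 3** *Let $D\ge2$ and $k\ge1$, and put $\Gamma=32kD^{k+3}$. For every integer $K\ge4\Gamma^2$, there is a class of unit-cost MDPs with $n=(k+1)K^k$ states, at most $n^2$ actions, and diameter and undo ratio at most $D$, for which every $M$-bit representation that guarantees cost $D(D-1)^k$ has*
$$M\ \ge\ \frac{K^{k+1}\log K}{\Gamma}.$$

Hiding information in the names of actions is a familiar device in routing lower bounds (e.g., Gavoille & Gengler, 2001). The new ingredient is a cascade. To reach a goal, the agent must supply a password at one of $K$ states. It is placed among these at random, and it cannot remember all of their passwords. So it must deliberately reach one whose password it knows. That requires a password at one of $K^2$ states, and so on. Each layer has $K$ times fewer necessary targets than the previous one, but each target has $K$ times more passwords, so no layer is cheap to memorize.

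**Proof:** We construct the class, show that a fast executor must sometimes know a password at a random state, and then show that this requires memory.

*The construction.* The states form layers $L_0,\dots,L_k$, each a copy of $\{1,\dots,K\}^k$. A *cell* of layer $j$ consists of the $K^j$ states of $L_j$ with given values of the last $k-j$ coordinates. Thus the cells of $L_0$ are single states, and $L_k$ is one cell. For a cell $C$ of layer $j<k$, let $C^+$ be the cell of layer $j+1$ with the same last $k-j-1$ coordinates.

For each such $C$ and each $x\in C^+$, there is a *password* $\theta(C,x)\in\{1,\dots,K\}$. The cells of any one layer $j<k$ have $K^{k-j}K^{j+1}=K^{k+1}$ passwords in total. The class contains one MDP for each choice of $\theta$.

There are two kinds of actions. Each results in either a *hit* or a *scatter*.

* $\mathsf{Try}(y,b)$ is defined for $y\notin L_k$ and $b\in\{1,\dots,K\}$. Let $C$ be the cell of $y$. The action is *accepted* if the current state $x$ is in $C^+$ and $b=\theta(C,x)$. An accepted action hits with probability $1/(D-1)$, moving the agent to $y$. In all other cases, the agent is scattered to a uniformly random state of $C^+$.
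* $\mathsf{Top}(y)$ is defined for $y\in L_k$. It hits with probability $1/D$, moving the agent to $y$. Otherwise it scatters the agent uniformly in $L_k$.

There are $kK^{k+1}+K^k\le n^2$ actions. Repeating $\mathsf{Top}(y)$ reaches $y\in L_k$ in at most $D$ expected steps. For $y\notin L_k$, at most one step is needed to enter $C^+$, and correct passwords then reach $y$ in $D-1$ expected steps. So the diameter, and hence the undo ratio, is at most $D$.

Choose the passwords independently and uniformly. Independently choose the goal $g$ uniformly from $L_0$, and start at another state of $L_0$ determined by $g$. Put $X_0=\{g\}$ and $X_{j+1}=X_j^+$. Each $X_j$ is a uniformly random cell of its layer. Let $N$ be the number of steps taken to reach $g$. By assumption, $\mathbb EN\le T:=D(D-1)^k$.

*A fast executor must be lucky.* Say that the agent has *rank* $j$ if its most recent step was a hit landing in $X_j$. Otherwise, and at the start, it is *unranked*. No scatter lands in $L_0$, so the goal is reached exactly when the rank becomes 0. Call a step *lucky* if the agent is unranked and executes an accepted $\mathsf{Try}(y,b)$ with $y\in X_j$ for some $j<k$.

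Define $h_k=D$ and $h_j=(D-1)(h_{j+1}+1)$ for $j<k$. Then $h_0\ge(D+1)(D-1)^k$. Let $\Psi=h_j$ when the agent has rank $j$, and let $\Psi=0$ when it is unranked. A step that is not lucky raises $\Psi$ by at most 1 in expectation, as the following cases show.

* After a $\mathsf{Top}$ action, the expected value of $\Psi$ is $h_k/D=1$.
* An accepted $\mathsf{Try}(y,b)$ with $y\in X_j$ that is not lucky must be taken at rank $j+1$. Afterward, the expected value of $\Psi$ is $h_j/(D-1)=h_{j+1}+1$.
* After any other action, $\Psi=0$.

Let $t_0=\lceil4(D+1)T\rceil$, so that $t_0\le4D^{k+2}$. Let $p$ be the probability that one of the first $t_0$ steps is lucky. Stop the process at the goal, at time $t_0$, or just before the first lucky step, whichever comes first. Given $\theta$ and the executor's random bits, this is a bounded stopping time.

The expected final value of $\Psi$ is at most $\mathbb EN\le T$. The final value equals $h_0$ if the goal is reached by time $t_0$ without a lucky step. Hence
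$$1-\Pr(N>t_0)-p\ \le\ \frac{T}{h_0}\ \le\ \frac{D}{D+1}.$$
Markov's inequality gives $\Pr(N>t_0)\le1/(4(D+1))$, and so

$$p\ \ge\ \frac{3}{4(D+1)}\ \ge\ \frac1{2D}.\tag{8}$$

*Luck requires memory.* The first step cannot be lucky. Fix $1\le t<t_0$ and $j<k$, and suppose that step $t+1$ is lucky with $y\in X_j$. The agent is then in $X_{j+1}$ and unranked, so step $t$ was a scatter into $X_{j+1}$.

Generate the randomness of the environment in advance. For each step $r$, draw a uniform number that decides whether a possible hit occurs, and an independent uniform $Y_r\in\{1,\dots,K\}^k$. A scatter at step $r$ into a cell of layer $i$ takes its first $i$ coordinates from $Y_r$. We use the following notation:

* $\omega$ is the encoder's string;
* $R$ consists of the random bits of the encoder and executor, all of the hit numbers, and $Y_1,\dots,Y_{t-1}$;
* $Z\in\{0,1\}^t$ records which of the first $t$ actions were accepted, padded with zeros if the episode has ended;
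* $W=(\omega,g,R,Z)$;
* $Y$ consists of the first $j+1$ coordinates of $Y_t$;
* $\Theta$ is the vector of passwords $\theta(X_j,x)$ for $x\in X_{j+1}$, indexed by the first $j+1$ coordinates of $x$.

The index $Y$ is uniform and independent of $(W,\theta)$. If step $t$ scatters into $X_{j+1}$, then $(W,Y)$ determines everything the executor has seen. So any password it submits at step $t+1$ is a function $\varphi(W,Y)$, which we define arbitrarily in all other cases. The event under consideration therefore has probability at most
$$q=\Pr\big[\varphi(W,Y)=\Theta_Y\big].$$

Let $H$ denote entropy. Given $(\omega,R)$, the passwords belonging to the cells of layer $j$ have joint entropy at least $K^{k+1}\log K-M$. The goal is independent of $(\theta,\omega,R)$, and $X_j$ is uniform among $K^{k-j}$ cells. Subadditivity over these cells gives
$$H(\Theta\mid\omega,g,R)\ \ge\ K^{j+1}\log K-M/K^{k-j}.$$
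Conditioning on $Z$ removes at most $t$ further bits. Subadditivity over the $K^{j+1}$ coordinates of $\Theta$ now gives
$$H(\Theta_Y\mid W,Y)\ \ge\ \log K-I,\qquad\text{where } I=\frac{M}{K^{k+1}}+\frac tK.$$

By Fano's inequality (Cover & Thomas, 2006), the left side is at most $H_2(q)+(1-q)\log K$. Here $H_2$ is the binary entropy, which satisfies $H_2(q)\le q\log(e/q)$. It follows that $q\log(Kq/e)\le I$. So either $q\le e/\sqrt K$ or $q\le2I/\log K$. Since $t\le\sqrt K$ and $\log K\ge2$, both cases give

$$q\ \le\ \frac4{\sqrt K}+\frac{2M}{K^{k+1}\log K}.\tag{9}$$

There are at most $kt_0$ choices of $(t,j)$. A union bound, together with (8) and (9), yields
$$\frac4\Gamma\ \le\ \frac1{2Dkt_0}\ \le\ \frac4{\sqrt K}+\frac{2M}{K^{k+1}\log K}.$$
Because $\sqrt K\ge2\Gamma$, the theorem follows. **End of Proof.**

Together, the three theorems determine the required memory to within a constant factor over a sequence of intervals.

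**Corollary 1** *Consider unit-cost communicating MDPs with at most $n$ states and at most $n^2$ actions. Fix $k\ge1$, $D\ge4$, and $\kappa\ge2$, and let $n\to\infty$. In each of the following cases, $\Theta(n^{1+1/k}\log n)$ bits are necessary and sufficient, and a $k$-level landmark hierarchy attains the bound:*

*(a) guaranteeing cost $T$ on the MDPs of diameter at most $D$, where*
$$\frac{D}{D-2}\cdot D(D-1)^{k-1}\ \le\ T\ \le\ D(D-1)^k;$$

*(b) guaranteeing stretch $\sigma$ on the MDPs of undo ratio at most $\kappa$, where*
$$\sigma_k(\kappa)\ \le\ \sigma\ \le\ (\kappa-1)^k.$$

**Proof:** Sufficiency follows from Theorems 2 and 1. For necessity, apply Theorem 3 with the largest $K$ such that $(k+1)K^k\le n$. In case (b), apply it with $D=\kappa$, and note that stretch $(\kappa-1)^k$ then guarantees cost $\kappa(\kappa-1)^k$. **End of Proof.**

The intervals in (a) cover all $T\ge D$, except for gaps whose endpoints are in the ratio $D/(D-2)$. This ratio does not grow with $k$. For fixed $k$, the interval in (b) is nonempty when $\kappa$ is large, and the ratio across the gap that follows it tends to 1 as $\kappa\to\infty$.

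For every fixed $\kappa>2$, Theorems 1 and 3 also show that a large constant stretch $\sigma$ requires memory $n^{1+\Theta(1/\log\sigma)}$. Deterministic undirected graphs need only $n^{1+O(1/\sigma)}$.

## 5 A Learning Algorithm

The proof of Theorem 1 starts from all $n^2$ values of $d$, which is the table we hoped to avoid. We now discover the regions and their policies together. We assume a bound $D$ on the diameter and a simulator that, given $(x,a)$, returns $c(x,a)$ and an independent sample from $P(\cdot|x,a)$. The undo ratio need not be known.

Each subtask offers a prize $\tau$ for reaching its goal and allows the agent to quit at any time for nothing. The prize rises slowly. A state joins the region when trying becomes better than quitting, and growth stops as soon as a landmark joins. The idea of ordering states by such a break-even prize comes from the theory of Gittins indices (Whittle, 1980; Dumitriu, Tetali, & Winkler, 2003). We keep the sampled backups conservative by shifting them downward, as do Sidford, Wang, Wu, and Ye (2018).

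Fix $\epsilon,\delta\in(0,1)$, and set
$$t^*=\left\lfloor\frac{2(1+\epsilon)D}{\epsilon}\right\rfloor+1,\qquad m=\left\lceil\frac{72D^2}{\epsilon^2}\ln\frac{2t^*kn^2A}{\delta}\right\rceil.$$
Let $\nu$ be the distribution of the successor of a uniformly random state-action pair. Let $\mu$ be the equal mixture of $\nu$ and the uniform distribution on $S$. We can sample from $\mu$ with the simulator. The algorithm, which we call GROW, has three parts.

1. For $1\le i<k$, form $\Lambda_i$ from $\lceil n^{i/k}\rceil$ independent draws from $\mu$. Set $\Lambda_k=S$.
2. For each $i$ and $g\in\Lambda_i$, create an *open* subtask with $B=\emptyset$ and $\tau=0$. It maintains a function $f$ that equals $\tau$ at $g$, is stored on $B$, and is zero elsewhere.
3. Perform $t^*$ sweeps. Each sweep visits the pairs $(x,a)$ in a fixed order and draws $m$ fresh successors $y_1,\dots,y_m$ of each pair. Every open subtask computes
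$$q=-c(x,a)-\frac\epsilon4+\frac1m\sum_{r=1}^m f^{\rm old}(y_r),\tag{10}$$
where $f^{\rm old}$ is its function at the start of the sweep. If $x\ne g$ and $q>f(x)$, it sets $f(x):=q$ and $\pi(x):=a$, and adds $x$ to $B$. If the state it adds is in $\Lambda_{i-1}$, it takes $\mathsf{Go}_{i-1}(x)$ as its relay and *closes*, making no further changes. At the end of the sweep, each open subtask raises $\tau$ by $\epsilon/2$.

The final value of $\tau$ becomes the penalty of the $\mathsf{Near}$ node.

**Theorem 4** *Let $1\le k\le\log_2n$. Run GROW with a simulator for a communicating MDP with diameter at most $D$ and undo ratio at most $\kappa$. With probability at least $1-\delta$, it returns a $k$-level landmark hierarchy in which the learned policy, and every recursively optimal policy, has stretch*
$$(1+\epsilon)\,\sigma_k\big((1+\epsilon)\kappa\big).$$
*The expected size is at most $5kn^{1+1/k}$, and the expected working memory is $O(kn^{1+1/k})$ numbers. With $F=(D/\epsilon)^3\log\frac{nAD}{\epsilon\delta}$, the algorithm makes $O(nAF)$ simulator calls and performs $O(kn^{1+1/k}AF)$ arithmetic operations and look-ups in expectation.*

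**Proof:** *Accuracy.* At all times $0\le f\le\tau\le3D$, and $f$ never decreases. The samples of a sweep are independent of the functions $f^{\rm old}$. By Hoeffding's inequality, each average in (10) differs from its expectation by more than $\epsilon/4$ with probability at most $2\exp(-m\epsilon^2/(72D^2))$. There are at most $t^*kn^2A$ such averages. So with probability at least $1-\delta$, all are within $\epsilon/4$. On this event, we show that $u=\tau-f$ is an $\alpha$-certificate, with $\alpha=1+\epsilon$.

Condition (C1) holds by construction. When $f(x)$ is updated, we have
$$f(x)\le-c(x,\pi(x))+\sum_yP(y|x,\pi(x))f(y).$$
The right side can only grow until the next update at $x$. This gives (C2).

Condition (C3) says that $f(x)\ge\tau-\alpha d(x,g)$. It holds initially, it always holds at $g$, and it is preserved during a sweep. It remains to check that it survives the increase of $\tau$. Let $x\ne g$, and let $a$ be a minimizer in (1), with cost $c\ge1$. After a full sweep at prize $\tau$,
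$$f(x)\ \ge\ -c-\frac\epsilon2+\sum_yP(y|x,a)\big(\tau-\alpha d(y,g)\big)\ =\ \tau-\alpha d(x,g)+\epsilon c-\frac\epsilon2.$$
This is at least $(\tau+\epsilon/2)-\alpha d(x,g)$, as required.

A subtask that closes has a relay whose goal lies in its region. A subtask that remains open ends with $\tau>\alpha D$, so $f>0$ everywhere and its region is complete. The output is therefore a landmark hierarchy, and Lemma 2 gives the stretch.

*Size.* This part does not assume that the averages are accurate. Fix all of the samples used in the sweeps, which are independent of the landmarks. For a goal $g$, let $z_1,z_2,\dots$ be the order in which states would join its region if it never closed. This order does not depend on the landmarks, and the actual subtask follows it until it meets $\Lambda_{i-1}$.

Let $B_i^\circ(g)$ be the final region without the goal of the relay. Let $b$ be the number of draws that formed $\Lambda_{i-1}$, with $b=0$ for $i=1$. Then
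$$\mathbb E\,\mu(B_i^\circ(g))=\sum_r\mu(z_r)\big(1-\mu(\{z_1,\dots,z_r\})\big)^b\le\int_0^1(1-v)^b\,dv\le n^{-(i-1)/k}.$$
The set $\Lambda_i$ is independent of $\Lambda_{i-1}$ and has at most $2n^{i/k}$ members. Hence

$$\mathbb E\sum_{i,g}\mu(B_i^\circ(g))\ \le\ 2kn^{1/k}.\tag{11}$$

Every state has $\mu$-probability at least $1/(2n)$, and there are at most $kn$ relays. The expected size is thus at most $4kn^{1+1/k}+kn$. Regions never shrink, and samples can be processed one at a time with one accumulator per subtask. The working memory is therefore of the same order.

*Time.* The sweeps use $t^*mnA=O(nAF)$ samples, which also bounds the number of landmark draws. At the start of each sweep, list for each state $y$ the open subtasks with $y\in B\cup\{g\}$. A sampled successor $y$ needs to be passed only to the subtasks on its list. A subtask that receives no sample has $q<0$ and can be skipped.

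Conditional on the lists, the expected work of the sweep is
$$O\Big(mnA\sum_y\nu(y)\,\big(1+\text{length of the list of }y\big)\Big).$$
The list of $y$ has length at most $k$ plus the number of sets $B_i^\circ(g)$ that contain $y$. Since $\nu\le2\mu$, inequality (11) bounds the expected work per sweep by $O(mAkn^{1+1/k})$. This also covers building the lists. Multiplying by $t^*$ gives the result. **End of Proof.**

Running the same sweeps for just one goal takes on the order of $nAF$ operations. So GROW prepares for all $n$ goals at $O(kn^{1/k})$ times that cost. Drawing landmarks partly from $\nu$ is what makes this possible without any assumption of sparse transitions. A state that is sampled often is likely to be a landmark, and it then closes the regions that reach it.

## 6 Non-Hierarchical Execution

The hierarchy also yields an ordinary goal-conditioned policy that needs no call stack. This is an application of polling (Kaelbling, 1993; Dietterich, 1998), and we include the short argument for completeness.

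Take any of the hierarchies above with its default $\mathsf{Go}$ policies, and suppose its exact values are stored as in Section 2. Starting from $\mathsf{Go}_k(g)$, follow the relays to obtain a chain of at most $k$ nodes. Let their goals be $g_0=g,g_1,\dots$, their regions $B_0,B_1,\dots$, and their cost functions $J_0,J_1,\dots$. When node $j$ has control at state $x$, the expected remaining cost is
$$G_j(x)=J_j(x)+\sum_{l<j}J_l(g_{l+1}).$$
The *polling policy* chooses, among the indices $j$ with $x\in B_j$, one that minimizes $G_j(x)$. It executes that node's local action for one step.

**Proposition 1** *The polling policy is defined at every $x\ne g$, uses $O(k)$ look-ups per step, and has expected cost no greater than hierarchical execution.*

**Proof:** Suppose node $j$ has control at a state $y\ne g$. Hierarchical execution makes finitely many calls and returns, at no cost, and then acts through some node $j'$ with $y\in B_{j'}$. So the polling policy is defined at $y$, and $G_j(y)=G_{j'}(y)$.

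Let $G(y)$ be the minimum used by polling, with $G(g)=0$. We have shown that $G_j\ge G$ everywhere, for every $j$. If polling selects node $j$ and action $a$ at $x$, then
$$G(x)=c(x,a)+\sum_yP(y|x,a)\,G_j(y)\ \ge\ c(x,a)+\sum_yP(y|x,a)\,G(y).$$
By the drift argument, the expected cost from $s$ is at most $G(s)\le J_0(s)$. **End of Proof.**

## 7 Concluding Remarks

This paper has shown that every communicating MDP has compact MAXQ hierarchies for reaching all of its states. Their loss is controlled by the cost of undoing an action, and they can be discovered from a simulator without constructing the flat table. Among MDPs with diameter at most $D$ and polynomially many actions, for fixed $k$ and $D>2$ and large $n$, no representation of comparable size improves on the guarantee of Theorem 2 by more than a factor $D/(D-2)$.

The results have limits. The goals are single states, and the learning algorithm needs a simulator. The lower bound is a worst-case statement whose hard instances have many actions, so MDPs with few actions or special geometry may allow much better trade-offs. For stretch, the base of the exponential lies between $\kappa-1$ and $\kappa+1$. We have not determined it exactly, and our lower bound shows no growth when $\kappa\le2$.

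Solving subtasks without regard to context is usually seen as a convenience that is paid for in optimality. In the worst case studied here, nearly all of that loss is already forced by the limit on memory.

## References

Althöfer, I., Das, G., Dobkin, D., Joseph, D., & Soares, J. (1993). On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, *9*, 81–100.

Awerbuch, B., Bar-Noy, A., Linial, N., & Peleg, D. (1990). Improved routing strategies with succinct tables. *J. Algorithms*, *11*(3), 307–341.

Chua, K., Lei, Q., & Lee, J. D. (2021). Provable hierarchy-based meta-reinforcement learning. arXiv:2110.09507.

Cover, T. M., & Thomas, J. A. (2006). *Elements of Information Theory* (2nd ed.). Wiley.

Dietterich, T. G. (1998). The MAXQ method for hierarchical reinforcement learning. *ICML-98*.

Dietterich, T. G. (2000). Hierarchical reinforcement learning with the MAXQ value function decomposition. *J. Artif. Intell. Res.*, *13*, 227–303.

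Dumitriu, I., Tetali, P., & Winkler, P. (2003). On playing golf with two balls. *SIAM J. Discrete Math.*, *16*(4), 604–615.

Gavoille, C., & Gengler, M. (2001). Space-efficiency for routing schemes of stretch factor three. *J. Parallel Distrib. Comput.*, *61*(5), 679–687.

Kaelbling, L. P. (1993). Hierarchical learning in stochastic domains: Preliminary results. *ICML-93*, pp. 167–173.

Moore, A. W., Baird, L. C., & Kaelbling, L. P. (1999). Multi-value-functions: Efficient automatic action hierarchies for multiple goal MDPs. *IJCAI-99*.

Sidford, A., Wang, M., Wu, X., & Ye, Y. (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA-18*.

Thorup, M., & Zwick, U. (2001). Compact routing schemes. *SPAA-01*, pp. 1–10.

Wen, Z., Precup, D., Ibrahimi, M., Barreto, A., Van Roy, B., & Singh, S. (2020). On efficiency in hierarchical reinforcement learning. *NeurIPS*, *33*.

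Whittle, P. (1980). Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. B*, *42*(2), 143–149.
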